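# Moment Instability of Hybrid BFGS–SGD Diffusion Under Worst-Case Noise, With a Sharp Growth Rate for Fully Connected Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper studies diffusion networks in which one agent runs the BFGS method, with exact gradients, a constant step-size and no safeguard, while the others run stochastic gradient descent (SGD). All agents share one smooth, strongly convex cost. Nassralla, Akl, and Dawy state that the first, second, and fourth order error moments of such networks are stable for small step-sizes. We show that all three statements fail generically under their noise conditions. Take any network in which the BFGS agent listens to another agent, any small step-size, and any $C^3$ cost in dimension at least two whose third derivative at the minimizer is generic. We construct an unbiased gradient noise, tailored to these data and with arbitrarily small sub-Gaussian norm, for which the three moments grow exponentially along a subsequence. For fully connected networks with uniform weights and small step-sizes, we then determine the exact worst case. The second and fourth order bounds become true at iteration $i$ when multiplied by $K^{2i}$ and $K^{4i}$, where $K=(\kappa+1)^2/(4\kappa)$ and $\kappa$ is the condition number. In dimension at least three, no smaller base works.

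**INDEX TERMS** BFGS method, diffusion strategy, heterogeneous networks, lower bounds, stability analysis, stochastic gradient descent.

## I. INTRODUCTION

Diffusion strategies let a network learn a model through local updates and averaging among neighbors. When all agents run SGD with a small step-size $\mu$ on smooth, strongly convex costs, the mean, mean-square, and fourth order errors settle at $O(\mu)$, $O(\mu)$, and $O(\mu^2)$ [2]. Nassralla, Akl, and Dawy [1] proposed hybrid networks, in which capable agents run Newton or quasi-Newton methods instead, and stated the same three bounds for them. The goal of this work is to find the best bounds of this kind that a network with a BFGS agent can satisfy.

When the local costs differ, local preconditioners are known to bias the solution [3]. We remove this effect by giving every agent the same cost, as in the experiments of [1]. What remains is the behavior of the BFGS matrices. In [1, Eq. (45)], their uniform boundedness is inferred from their positive definiteness. This inference is not valid, but unbounded matrices alone would not imply instability. Indeed, Byrd and Nocedal [4] prove convergence of BFGS with a line search without bounding the matrices in advance.

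The closest earlier work is that of Mokhtari and Ribeiro [5]. They observed numerically that unregularized stochastic BFGS can fail, and proved convergence after a regularization that was later adopted in decentralized BFGS [6]. Xie, Byrd, and Nocedal [7] treat gradient differences that are corrupted by errors, whereas ours are exact. The classical counterexamples to BFGS convergence use nonconvex costs [8], [9], and recent strongly convex examples limit the superlinear rate of convergent runs [10], [11]. The examples in [8]–[11] are all specially designed costs. We know of no earlier proof of moment instability for a generic strongly convex cost with exact gradient differences, nor of a sharp growth rate.

The main contribution consists of three results.

- For every cost with a generic third derivative, and every topology in which the BFGS agent listens to another agent, a suitable small noise destabilizes the error moments at any small step-size (Theorem 1).
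- On fully connected networks with uniform weights and small step-sizes, the root-mean-square error grows at most like $K^i$, where $K$ is the Kantorovich constant of the cost (Theorem 2).
- In dimension at least three, suitable costs and bounded noise approach this rate (Theorem 3).

The mechanism comes from cooperation: the steps from which the BFGS agent learns curvature are partly chosen by its neighbors. Along certain closed paths, its search direction does not depend on its earlier matrix at all. That matrix can therefore grow without affecting the iterates, until one step leaves the path. That rare growth of random matrix products can destroy moments goes back to Kesten [12]. Our upper bound uses the potential function of [4].

Section II gives the model and describes these paths. Section III states the theorems, Section IV discusses case studies and scope, and Section V concludes. The theorems are proved in the appendices.

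## II. PROBLEM FORMULATION

Consider $N\ge2$ agents with weights $a_{lk}\ge0$ such that $\sum_l a_{lk}=1$. We require only that agent 1 listens to another agent, which we label so that $a_{21}>0$. The network is called *uniform* if $a_{lk}=1/N$ for all $l,k$.

*Assumption 1 (Cost):* All agents have the same cost $J\in C^2(\mathbb R^M)$, with $\nu I\preceq\nabla^2J\preceq LI$ and $\nu>0$. ■

We place the minimizer at the origin and set $J(0)=0$, so the iterates are also the errors. The gradient $g=\nabla J$ is a $C^1$ diffeomorphism of $\mathbb R^M$. The strategy of [1] reads

$$\psi_{k,i}=\sum_l a_{lk}w_{l,i},\tag{1}$$

$$w_{1,i+1}=\psi_{1,i}-\mu Y_i\,g(\psi_{1,i}),\tag{2}$$

$$w_{k,i+1}=\psi_{k,i}-\mu\{g(\psi_{k,i})+\xi_{k,i+1}\},\qquad k\ge2.\tag{3}$$

The initial values and $Y_0\succ0$ are deterministic. We write $x_i=\psi_{1,i}$.

### A. THE AGENT UNDER THE BFGS METHOD

When $x_i$ moves from $u$ to $u'\ne u$, agent 1 forms $s=u'-u$ and $y=g(u')-g(u)$. It then applies the standard inverse update [13]

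$$Y^+=PYP^T+\frac{ss^T}{s^Ty},\qquad P=P(u,u')=I-\frac{sy^T}{s^Ty}.\tag{4}$$

If $u'=u$, we set $P=I$ and $Y^+=Y$. Reference [1] defines its matrix as an inverse Hessian approximation but prints the update for the Hessian approximation. Equation (4) is the inverse of that printed update.

Since $s^Ty\ge\nu\|s\|^2$, all $Y_i$ are positive definite. Moreover,

$$Y^+y=s,\qquad y^TP=0,\qquad Y^+\succeq PYP^T.\tag{5}$$

### B. THE AGENTS UNDER STOCHASTIC GRADIENT DESCENT

*Assumption 2 (Gradient Noise):* The noise is adapted to a filtration $(\mathcal F_i)$, and

$$\mathbf E[\xi_{k,i+1}\mid\mathcal F_i]=0,\qquad \mathbf E[\xi_{k,i+1}\xi_{l,i+1}^T\mid\mathcal F_i]=0\quad(k\ne l),\tag{6}$$

$$\mathbf E[\|\xi_{k,i+1}\|^4\mid\mathcal F_i]\le\beta^4\|\psi_{k,i}\|^4+\sigma^4.\tag{7}$$

■

Condition (7) bounds the conditional second moment by $\beta^2\|\psi_{k,i}\|^2+\sigma^2$, so these are the conditions of [1, Lemma 1]. We call a noise *$\sigma$-small* if it satisfies (6) and

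$$\mathbf E[\exp(\|\xi_{k,i+1}\|^2/\sigma^2)\mid\mathcal F_i]\le3/2.\tag{8}$$

Since $\exp(t)\ge1+t^2/2$ for $t\ge0$, such a noise satisfies (7) with $\beta=0$.

### C. BLIND LOOPS

Call a step $u\to u'$ *radial* if $g(u)$ and $g(u')$ are linearly dependent, and *tangential* if $g(u)^T(u'-u)=0$. Every step from or to the origin is radial. A *blind loop* is a sequence $u_0,\dots,u_n$, $n\ge4$, made of such steps, with $u_0=u_{n-1}=u_n=0$ and $u_1\ne0$.

*Lemma 1 (Directions Along a Blind Loop):* If (4) is applied along a blind loop, the directions $d_j=Y_jg(u_j)$ do not depend on the initial matrix $Y_0$. In addition, $Y_n\succeq\Pi Y_0\Pi^T$, where

$$\Pi=P(u_{n-1},u_n)\cdots P(u_0,u_1).\tag{9}$$

*Proof:* We have $d_0=0$, and a step of length zero changes nothing. In a nonzero radial step, $g(u_{j+1})=\alpha y$ for a scalar $\alpha$, so $d_{j+1}=\alpha s$ by (5). In a nonzero tangential step, $s^Tg(u_j)=0$ and $P^Tg(u_j)=g(u_j)$. Hence

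$$d_{j+1}=Y^+y+Y^+g(u_j)=s+Pd_j.$$

Induction gives the first claim, and (5) gives the second. ■

## III. STABILITY ANALYSIS

### A. INSTABILITY FOR GENERIC COSTS

Call $J$ *generic* if $J\in C^3$ and there are an eigenvector $e$ of $\nabla^2J(0)$ and a vector $v\perp e$ such that

$$\tau:=\nabla^3J(0)[e,e,v]\ne0.\tag{10}$$

For $M\ge2$ and any given Hessian, the third derivatives that violate this condition form a proper linear subspace.

#### 1) THEOREM 1: NETWORK MOMENT INSTABILITY

Let $J$ be generic and satisfy Assumption 1. Fix any network with $a_{21}>0$, any $Y_0\succ0$, any $\sigma>0$, and any $0<\mu<1/\max\{1,L\}$. Start all agents at the minimizer.

(a) For every $p>0$, there is a $\sigma$-small noise for which

$$\limsup_{i\to\infty}\frac1i\ln\mathbf E\|w_{1,i}\|^p>0.\tag{11}$$

(b) There is a $\sigma$-small noise for which

$$\limsup_{i\to\infty}\frac1i\ln\|\mathbf Ew_{1,i}\|>0.\tag{12}$$

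*Proof:* See Appendix B.

By Jensen's inequality, the noise in (b) makes all three moments in [1, Theorems 1–3] unbounded. The noise depends on $\mu$, but its constants $\beta=0$ and $\sigma$ do not.

### B. THE EXACT WORST-CASE GROWTH RATE

For $\kappa\ge1$, the Kantorovich constant is $K=(\kappa+1)^2/(4\kappa)$.

#### 1) THEOREM 2: SECOND AND FOURTH ORDER UPPER BOUNDS

Let the network be uniform and let Assumptions 1 and 2 hold. Suppose that $Q\preceq\nabla^2J\preceq\kappa Q$ for a fixed matrix $Q\succ0$. There are $\mu_o,C>0$, depending only on $N,\nu,L,\beta,Q,\kappa,Y_0$, such that

$$\mathbf E\|w_{k,i}\|^p\le C\,K^{pi}\left\{(1-\nu\mu/2)^i\|x_0\|^2+\mu\sigma^2\right\}^{p/2}\tag{13}$$

for $0<\mu\le\mu_o$, $p\in\{2,4\}$, every agent $k$, and every $i\ge1$.

*Proof:* See Appendix C.

One can always take $Q=\nu I$ and $\kappa=L/\nu$. For a quadratic cost one can take $\kappa=1$, and (13) then gives the $O(\mu)$ and $O(\mu^2)$ bounds of [1].

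#### 2) THEOREM 3: MATCHING LOWER BOUND

Let $M\ge3$, $\kappa>1$, and $1<K'<K$. Fix any network with $a_{21}>0$, any $Y_0\succ0$, and any $\mu,\sigma>0$. Start all agents at the minimizer. Call a cost and a noise *admissible* if $J\in C^\infty$, $I\preceq\nabla^2J\preceq\kappa I$, condition (6) holds, and $\|\xi_{k,i}\|\le\sigma$ always.

(a) For every $p>0$, some admissible pair gives

$$\limsup_{i\to\infty}\left(\mathbf E\|w_{1,i}\|^p\right)^{1/(pi)}\ge K'.\tag{14}$$

(b) For every $\delta\in(0,1)$, there are arbitrarily large $i$ for which some admissible pair, depending on $i$, gives $\|w_{1,i}\|\ge(K')^i$ with probability at least $1-\delta$.

*Proof:* See Appendix D.

Theorems 2 and 3, together with Jensen's inequality, determine the worst case. On the uniform network with $M\ge3$, for every sufficiently small $\mu$ and every $0<p\le4$,

$$\sup_{\text{admissible pairs}}\ \limsup_{i\to\infty}\left(\mathbf E\|w_{1,i}\|^p\right)^{1/(pi)}=\frac{(\kappa+1)^2}{4\kappa}.\tag{15}$$

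Reducing the step-size, reducing the noise level, or adding SGD agents does not change this rate.

## IV. CASE STUDIES

### A. REGULARIZED LOGISTIC REGRESSION

Let $f(t)=\ln(1+\exp(-t))$, $\rho>0$, and $M\ge2$. Before the minimizer is moved to the origin, consider

$$J(w)=\frac\rho2\|w\|^2+\frac12\{f(w^1+w^2)+f(w^1-w^2)\},$$

where superscripts denote coordinates. For $M=4$, this is a two-class, two-sample instance of the cost [1, Eq. (63)], up to an orthogonal change of variables.

The minimizer is $t_*e_1$, where $\rho t_*+f'(t_*)=0$, so $t_*>0$. The Hessian there is diagonal, and $\nabla^3J[e_2,e_2,e_1]=f'''(t_*)\ne0$. Theorem 1 therefore applies for every $\rho$. The condition number is at most $1+1/(4\rho)$ and can be arbitrarily close to one.

### B. SAMPLING FROM FINITELY MANY LOSSES

On general networks, our noise depends on the past. On the uniform network, independent sampling suffices.

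*Corollary 1:* On the uniform network, Theorem 1(a) holds with noise of the following form. At each iteration, each SGD agent independently draws a loss from a fixed distribution on finitely many $C^3$ functions with mean $J$, and uses its gradient. These functions need not be convex, and the distribution may depend on the agent and on the data of Theorem 1.

*Proof:* See Appendix E.

### C. SCOPE AND SAFEGUARDS

The lower bounds are worst-case statements in exact arithmetic. In Theorem 1, the growth comes from rare events and its rate may be very small. We make no claim about Gaussian noise or ordinary minibatch sampling of the logistic loss, so the results do not conflict with the simulations in [1].

Suppose instead that the $Y_i$ are any adapted matrices with $0\preceq Y_i\preceq\Gamma I$. This covers gradient descent, Newton's method, and the regularized update of [5]. Then (25) below holds with $\ell_i=0$, and Appendix C gives (13) on the uniform network with $K$ replaced by one and constants depending on $\Gamma$. The bound assumed in [1] thus restores second and fourth order stability there, but it has to be enforced.

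## V. CONCLUSION

This work examined diffusion networks with one unsafeguarded BFGS agent and a common strongly convex cost. For generic costs, the usual moment conditions on the gradient noise do not guarantee stability at any small step-size. On uniform networks in dimension at least three, the worst-case growth factor at small step-sizes is exactly the Kantorovich constant. The exact rate on other topologies, and the behavior under noise with a density, remain open.

## APPENDIX A
## STEERING THE NETWORK WITH UNBIASED NOISE

A *plan* for a blind loop is a family of vectors $W_{k,j}$, $0\le j\le n$, with $W_{k,0}=W_{k,n}=0$ for all $k$, $W_{k,1}=0$ for $k\ge3$, and

$$W_{1,j+1}=u_j-\mu d_j,\qquad \sum_la_{l1}W_{l,j}=u_j.\tag{16}$$

The vectors with $k\ge3$ and $2\le j\le n-1$ can be chosen freely. Since $a_{21}>0$, (16) then determines $W_{1,j}$ and $W_{2,j}$. Both vanish at $j=n$ because $u_{n-1}=u_n=0$.

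Put $\Psi_{k,j}=\sum_la_{lk}W_{l,j}$. By Lemma 1, a network that starts at zero follows the plan, whatever its BFGS matrix, if its noises take the values

$$\zeta_{k,j+1}=\frac{\Psi_{k,j}-W_{k,j+1}}{\mu}-g(\Psi_{k,j}),\qquad k\ge2.\tag{17}$$

In the first step, $\zeta_{2,1}=-u_1/(\mu a_{21})$ and $\zeta_{k,1}=0$ for $k\ge3$.

Take two loops of the same length, labeled $+$ and $-$, each with a plan. They may coincide. Set $\bar\zeta^\pm_{2,1}=(\zeta^+_{2,1}+\zeta^-_{2,1})/2$, and $\bar\zeta^\pm_{k,j}=\zeta^\pm_{k,j}$ for all other indices. Define the *amplitude* and the *bias* by

$$\mathcal A=\max_{\pm,k,j}\left\{\|\zeta^\pm_{k,j}\|,\frac{\|u_j^\pm\|}{\mu a_{21}}\right\},\qquad \mathcal B=\max_\pm\sum_{k,j}\|\bar\zeta^\pm_{k,j}\|.$$

*Lemma 2 (Steering):* Start all agents at zero. Let $\eta>0$ and $0<\epsilon\le1/4$ satisfy $\eta\mathcal B\le\epsilon$. There is a noise that satisfies (6), takes finitely many values, and has the following properties.

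(i) Each $\|\xi_{k,i+1}\|$ is at most $3\mathcal A+1/\eta$. Given $\mathcal F_i$, it exceeds $3\mathcal A$ with probability at most $\epsilon$.

(ii) Let $\varsigma_1,\varsigma_2,\dots$ be independent uniform signs. There are $c,C>0$ such that, for all $m\ge0$ and $R>0$,

$$\mathbf P\big(\|w_{1,mn+3}\|\ge cR^2-C\big)\ge\frac{\epsilon}{2M}(1-2\epsilon)^{m+1}\,\mathbf P\big(\|\Pi_{\varsigma_{m+1}}\cdots\Pi_{\varsigma_1}\|\ge R\big).\tag{18}$$

*Proof:* We first choose points at which a large BFGS matrix affects the search direction. For each loop, let $\gamma=g(u_1)$. Choose a basis of unit vectors $b_1,\dots,b_M$ within distance $\nu/(2L)$ of $\gamma/\|\gamma\|$. Put $\hat u_l=g^{-1}(tb_l)$, with $t>0$ so small that $\|\hat u_l\|\le\|u_1\|$ and $\gamma^T\hat u_l<\gamma^Tu_1$. Assumption 1 gives $b_l^T\hat u_l\ge(\nu/L)\|\hat u_l\|$, and so

$$\gamma^T\hat u_l\ge\frac{\nu}{2L}\|\gamma\|\|\hat u_l\|.\tag{19}$$

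Let $(s_l,y_l)$ belong to the step $u_1\to\hat u_l$. For $z\perp\gamma$, (5) gives

$$g(\hat u_l)^TP(u_1,\hat u_l)z=\gamma^TP(u_1,\hat u_l)z=-\frac{t\,\gamma^Ts_l}{s_l^Ty_l}\,b_l^Tz.\tag{20}$$

Here $\gamma^Ts_l\ne0$ and the $b_l$ form a basis. Hence, for some $l$, (20) has absolute value at least $c\|z\|$, with $c>0$ independent of $z$.

*The noise.* Time is divided into cycles of $n$ steps. All draws below are independent.

1. In the first step of a cycle, agent 2 draws a uniform sign. This selects the plan for the cycle.
2. In step $j$, let $\pi=\eta\|\bar\zeta_{k,j}\|$. Agent $k$ uses $\zeta_{k,j}$ with probability $1-\pi$. Otherwise it uses $-(1-\pi)\bar\zeta_{k,j}/\pi$, which we call an *exception*. This value has norm at most $1/\eta$.
3. In step 2, with probability $\epsilon$, agent 2 also adds a *probe*. It is uniform on the $2M$ vectors $\pm(u_2-\hat u_l)/(\mu a_{21})$, and has norm at most $2\mathcal A$.

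After an exception or a probe, all later noise is zero. Given the past, the noises have mean zero and are independent across agents. In the first step, this holds because $\bar\zeta_{2,1}$ is the average over the sign and the other noises vanish. Thus (6) and (i) hold.

*The estimate.* Condition on the signs. Each cycle follows its plan with probability at least $1-\eta\mathcal B-\epsilon\ge1-2\epsilon$. Suppose that $m$ cycles do so, and that the next two steps have no exception. Let

$$F=P(0,u_1^{\varsigma_{m+1}})\,\Pi_{\varsigma_m}\cdots\Pi_{\varsigma_1}.$$

By (5), $Y_{mn+1}\succeq FY_0F^T\succeq\lambda_{\min}(Y_0)zz^T$ for a vector $z$ in the range of $F$ with $\|z\|=\|F\|$. This range is orthogonal to $\gamma$. By (9), $\|F\|\ge c\|\Pi_{\varsigma_{m+1}}\cdots\Pi_{\varsigma_1}\|$.

Choose $l$ for this $z$ as after (20). With probability at least $\epsilon/(2M)$, the probe produces $x_{mn+2}=\hat u_l$. If the product in (18) has norm at least $R$, then (5) and (20) give

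$$g(\hat u_l)^TY_{mn+2}\,g(\hat u_l)\ge cR^2.\tag{21}$$

Equation (2) now yields $\|w_{1,mn+3}\|\ge cR^2-C$, with new constants. Multiplying the probabilities proves (18). ■

## APPENDIX B
## NETWORK MOMENT INSTABILITY

We build two loops of size $r$ whose alternation amplifies the BFGS matrix by a factor $1+\Theta(r^2)$, while their bias is only $O(r^2)$. A small $\eta$ then makes the gain outweigh the loss of probability.

Let $H=\nabla^2J(0)$ and $He=he$. Normalize the vectors in (10) so that $e^THe=v^THv=1$, and note that $e^THv=0$. Constants in $O(\cdot)$ may depend on $J$, the network, and $\mu$, but not on $r$, $j$, $n$, or $\eta$.

*Step 1: The loops.* Set $\omega_{2,1}=1/a_{21}$ and $\omega_{k,1}=0$ for $k\ne2$. Define the scalar recursion

$$\varphi_{k,j}=\sum_la_{lk}\omega_{l,j},\qquad\omega_{1,j+1}=(1-\mu)\varphi_{1,j},\qquad\omega_{k,j+1}=(1-\mu h)\varphi_{k,j}\quad(k\ge2).$$

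Let $\theta=\max\{1-\mu,1-\mu h\}\in(0,1)$. Each $\varphi_{k,j}$ is a convex combination of the $\omega_{l,j}$, so both $|\omega_{k,j}|$ and $|\varphi_{k,j}|$ are at most $\theta^{j-1}/a_{21}$. Write $t_j=\varphi_{1,j}$, so that $t_1=1$.

For small $r>0$, choose $n\ge4$ with $\theta^n\le r$, and put

$$\phi=-\frac{\tau r}4,\qquad u_1^\pm=r(\pm e+\phi v),\qquad\gamma_\pm=g(u_1^\pm),\qquad U_\pm(t)=g^{-1}(t\gamma_\pm).$$

Set $u_j^\pm=U_\pm(t_j)$ for $1\le j\le n-2$, and $u_0^\pm=u_{n-1}^\pm=u_n^\pm=0$. All steps are radial, so these are blind loops.

*Step 2: The bias.* Uniformly for $|t|\le1/a_{21}$,

$$U_\pm'(t)=[\nabla^2J(U_\pm(t))]^{-1}\gamma_\pm=\pm re+O(r^2).$$

Apply $Y^+y=s$ to the most recent nonzero step. It shows that $Y_j\gamma_\pm$ is a difference quotient of $U_\pm$. Therefore, for $1\le j\le n-2$, both $u_j^\pm$ and $d_j^\pm=t_jY_j\gamma_\pm$ have the form $t_j(\pm re+O(r^2))$.

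Choose the free vectors of the plans as $W^\pm_{k,j}=\pm r\omega_{k,j}e$. Equation (16) then gives, for every agent,

$$W^\pm_{k,j}=\pm r\omega_{k,j}e+O(r^2\theta^j),\qquad1\le j\le n-2.$$

Insert this into (17) and use $g(w)=Hw+O(\|w\|^2)$. The linear terms cancel, so $\zeta^\pm_{k,j+1}=O(r^2\theta^j)$ for $1\le j\le n-3$.

For $j\ge n-2$, all $W^\pm_{k,j}$ are $O(r\theta^n)=O(r^2)$. The perturbations in the last two steps are thus $O(r^2)$. In the first step, $\bar\zeta_{2,1}=-r\phi v/(\mu a_{21})=O(r^2)$. Summing the geometric series gives

$$\mathcal A=O(r),\qquad\mathcal B\le C_0r^2,\tag{22}$$

where $C_0>0$ does not depend on $r$.

*Step 3: The gain.* In each loop, every gradient difference is a multiple of $\gamma_\pm$. The first factor applied in (9) maps into $\gamma_\pm^\perp$, and all later factors fix that subspace. Hence

$$\Pi_\pm=I-\frac{u_1^\pm\gamma_\pm^T}{\gamma_\pm^Tu_1^\pm}.$$

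Both matrices preserve the plane $V=\operatorname{span}\{e,v\}$ and act on it as rank-one projections. On $V$, the trace of $\Pi_+\Pi_-$ is

$$\lambda=\frac{\gamma_+^Tu_1^-}{\gamma_+^Tu_1^+}\cdot\frac{\gamma_-^Tu_1^+}{\gamma_-^Tu_1^-}.$$

So $\Pi_+\Pi_-z=\lambda z$ for a unit vector $z$ spanning $\Pi_+V$.

To compute $\lambda$, write $\gamma_\pm=G_\pm u_1^\pm$, where

$$G_\pm=\int_0^1\nabla^2J(tu_1^\pm)\,dt=H\pm\frac r2\nabla^3J(0)[e]+o(r).$$

Then $e^TG_\pm v=\pm\tau r/2+o(r)$, and

$$-\frac{\gamma_\pm^Tu_1^\mp}{\gamma_\pm^Tu_1^\pm}=1-\frac{\pm2\phi\,e^TG_\pm v+2\phi^2v^TG_\pm v}{(e\pm\phi v)^TG_\pm(e\pm\phi v)}=1+\frac{\tau^2r^2}{8}+o(r^2).$$

Thus $\ln\lambda\ge\tau^2r^2/5$ for small $r$.

Suppose the sequence $+,\varsigma_1,\dots,\varsigma_{m+1}$ has $q$ sign changes. Then $\Pi_{\varsigma_{m+1}}\cdots\Pi_{\varsigma_1}z$ equals $\lambda^{\lfloor q/2\rfloor}z$ or $\lambda^{\lfloor q/2\rfloor}\Pi_-z$, and $\Pi_-z\ne0$. The count $q$ is binomial with parameters $m+1$ and $1/2$. So, with probability at least $1/2$, the product has norm at least $c\lambda^{m/4}$. From here on, $c$ and $C$ may depend on $r$, but not on $m$.

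*Step 4: Proof of (a).* Fix $\eta=p\tau^2/(80C_0)$ and apply Lemma 2 with $\epsilon=\eta C_0r^2$. The left side of (8) is at most

$$\exp(9\mathcal A^2/\sigma^2)+\epsilon\exp\big((3\mathcal A+1/\eta)^2/\sigma^2\big).$$

By (22), this tends to one as $r\to0$, so the noise is $\sigma$-small for small $r$. Also, $-\ln(1-2\epsilon)\le4\epsilon=p\tau^2r^2/20$. For large $m$, (18) gives

$$\mathbf E\|w_{1,mn+3}\|^p\ge c\,(1-2\epsilon)^m\lambda^{pm/2}\ge c\exp(p\tau^2r^2m/20).$$

This proves (11).

*Step 5: Proof of (b).* Start from the noise of Step 4 with $p=1$. We must rule out cancellation in the mean. Restrict the event used in Step 4 to the most likely of the $2M$ choices of last sign and probe index. This gives an event $\mathcal E_m$ with $\mathbf P(\mathcal E_m)\ge c(1-2\epsilon)^m$. On it, $x_{mn+2}$ equals a fixed probe point $\hat u$, and (21) gives

$$g(\hat u)^TY_{mn+2}\,g(\hat u)\ge c\lambda^{m/2}.$$

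Let $u_1$ and $\gamma$ belong to the last sign, and put $\alpha=\gamma^T\hat u/\gamma^Tu_1\in(0,1)$. Consider the following optional change on $\mathcal E_m$. Add a further random term to $\xi_{2,mn+2}$ so that $x_{mn+2}$ becomes $\hat u/\alpha$ with probability $\alpha$, and $0$ otherwise.

This term has mean zero given all other draws, so (6) is preserved. By (19), $\|\hat u/\alpha\|\le2(L/\nu)\|u_1\|$. The term is therefore $O(r)$, and (8) still holds for small $r$, uniformly in $m$.

The step $u_1\to\hat u/\alpha$ is tangential and the step $u_1\to0$ is radial. By the proof of Lemma 1, the change makes $w_{1,mn+3}$ bounded on $\mathcal E_m$, uniformly in $m$. Hence the values of $g(\hat u)^T\mathbf Ew_{1,mn+3}$ with and without the change differ by at least $\mathbf P(\mathcal E_m)(c\lambda^{m/2}-C)$. For large $m$, one of the two options therefore gives

$$\|\mathbf Ew_{1,mn+3}\|\ge c\exp(\tau^2r^2m/20).$$

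For $m=0,1,2,\dots$ in turn, choose the option whose mean has the larger norm. A choice does not alter earlier iterates. It also does not alter the later events $\mathcal E_{m'}$, which require that no earlier probe occurred. This proves (12). ■

## APPENDIX C
## SECOND AND FOURTH ORDER UPPER BOUNDS

Constants $C$ depend only on the quantities listed in Theorem 2. On the uniform network, $\psi_{k,i}=x_i$ for all $k$. Write $g=g(x_i)$ and $\xi=N^{-1}\sum_{k\ge2}\xi_{k,i+1}$. Then

$$s=x_{i+1}-x_i=-\mu\left(\frac1NY_ig+f\right),\qquad f=\frac{N-1}{N}g+\xi.\tag{23}$$

The vector $\xi$ has conditional mean zero and, by convexity, satisfies (7).

*Step 1: The potential.* Put $S=(1+\kappa)Q/2$, and define

$$B_i=S^{-1/2}Y_i^{-1}S^{-1/2},\qquad\hat s=S^{1/2}s,\qquad\hat y=S^{-1/2}y.$$

Following [4], let $\Lambda_i=\operatorname{tr}B_i-\ln\det B_i-M\ge0$. For $s\ne0$, set

$$\alpha=\frac{\hat s^T\hat y}{\|\hat s\|^2},\qquad q=\frac{\hat s^TB_i\hat s}{\|\hat s\|^2},\qquad b=\frac{\|B_i\hat s\|}{\|\hat s\|},\qquad\ell_i=\frac{b^2}{q}-1-\ln q.$$

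Since $b\ge q$, we have $\ell_i\ge q-1-\ln q\ge0$. If $s=0$, put $\ell_i=0$. For $s\neq0$, the standard trace and determinant identities for BFGS [4], [13] are

$$\operatorname{tr}B_{i+1}=\operatorname{tr}B_i-\frac{b^2}{q}+\frac{\|\hat y\|^2}{\hat s^T\hat y},\qquad\det B_{i+1}=\frac\alpha q\det B_i.$$

Now $\hat y=G\hat s$ for a symmetric $G$ with spectrum in $[2/(1+\kappa),\,2\kappa/(1+\kappa)]$. These endpoints have sum $2$ and product $1/K$, so $G^2\preceq2G-I/K$. Consequently,

$$\Lambda_{i+1}-\Lambda_i\le1-\frac1{K\alpha}-\ln\alpha-\ell_i\le\ln K-\ell_i,$$

where the last step uses $1-1/t\le\ln t$ with $t=K\alpha$. The final bound also holds when $s=0$. Summing it gives, on every sample path,

$$\sum_{j<i}\ell_j\le\Lambda_0+i\ln K.\tag{24}$$

*Step 2: A long step uses up potential.* By (23),

$$B_i\hat s=-\mu\big(S^{-1/2}g/N+B_iS^{1/2}f\big).$$

Taking the inner product with $\hat s$ yields

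$$q\|\hat s\|\le\mu\big(\|S^{-1/2}g\|+b\|S^{1/2}f\|\big).$$

Moreover, $\exp(1+\ell_i)=\exp(b^2/q)/q\ge(1+b)/q$. Therefore

$$\|s\|\le C\mu\exp(\ell_i)\big(\|x_i\|+\|\xi\|\big).\tag{25}$$

*Step 3: Descent.* Write $J_i=J(x_i)$. Assumption 1 gives $2\nu J_i\le\|g\|^2\le2LJ_i$ and $\nu\|x_i\|^2\le2J_i\le L\|x_i\|^2$. Insert (23) and (25) into $J_{i+1}\le J_i+g^Ts+L\|s\|^2/2$. Since $Y_i\succeq0$ and $(N-1)/N\ge1/2$,

$$J_{i+1}\le(1-\nu\mu)J_i-\mu g^T\xi+C\mu^2\exp(2\ell_i)\big(J_i+\|\xi\|^2\big).$$

We have $\mu|g^T\xi|\le J_i/2+L\mu^2\|\xi\|^2$. So the quantity $(1-\nu\mu)J_i-\mu g^T\xi+L\mu^2\|\xi\|^2$ is nonnegative when $\nu\mu\le1/2$, and multiplying it by $\exp(2\ell_i)$ cannot decrease it. Hence $J_{i+1}\le\exp(2\ell_i)Z_i$, where

$$Z_i=(1-\nu\mu+C\mu^2)J_i-\mu g^T\xi+C\mu^2\|\xi\|^2\ge0.$$

Terms linear in $\xi$ have conditional mean zero. For small $\mu$, (7) gives

$$\mathbf E[Z_i\mid\mathcal F_i]\le(1-\nu\mu/2)J_i+C\mu^2\sigma^2,$$

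$$\begin{aligned}\mathbf E[Z_i^2\mid\mathcal F_i]&\le(1-2\nu\mu+C\mu^2)J_i^2+C\mu^2\sigma^2J_i+C\mu^4\sigma^4\\&\le(1-\nu\mu)J_i^2+C\mu^3\sigma^4.\end{aligned}$$

The last step bounds the middle term by $\nu\mu J_i^2/2+C\mu^3\sigma^4$.

*Step 4: Conclusion.* Let $D_i=\exp(-2\sum_{j<i}\ell_j)$. It is $\mathcal F_i$-measurable and at most one, and $D_{i+1}J_{i+1}\le D_iZ_i$. Iterating the two bounds above gives

$$\mathbf E[D_iJ_i]\le(1-\nu\mu/2)^iJ_0+C\mu\sigma^2,\qquad\mathbf E[(D_iJ_i)^2]\le(1-\nu\mu)^iJ_0^2+C\mu^2\sigma^4.$$

By (24), $D_i\ge\exp(-2\Lambda_0)K^{-2i}$. Since $1-\nu\mu\le(1-\nu\mu/2)^2$, this proves (13) with $x_i$ in place of $w_{k,i}$.

Finally, $\|w_{k,i+1}\|\le C\|x_i\|+\mu\|\xi_{k,i+1}\|$ for $k\ge2$, and $w_{1,i+1}=Nx_{i+1}-\sum_{k\ge2}w_{k,i+1}$. These relations transfer the bound to every agent. ■

## APPENDIX D
## MATCHING LOWER BOUND

As is usual in BFGS counterexamples [9], [11], we prescribe the steps first and fit the cost afterward.

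*Step 1: A planar staircase.* Let $a=(1,\sqrt\kappa)^T$ and $b=(\sqrt\kappa,1)^T$. Choose an integer $T\ge1$ with $K^{2T}>(K')^n$, where $n=2T+3$. Define $q_0=0,q_1,\dots,q_{2T}$ in $\mathbb R^2$ by alternating the steps $a$ and $b$.

Both coordinates increase strictly. We may therefore prescribe the curvature of $F(q)=f_1(q^1)+f_2(q^2)$ separately on each step. Set $(f_1'',f_2'')=(\kappa,1)$ on the intervals crossed by $a$-steps, and $(1,\kappa)$ on those crossed by $b$-steps. Set $f_l''=1$ elsewhere and $f_l(0)=f_l'(0)=0$.

The gradient differences are $\sqrt\kappa\,b$ on $a$-steps and $\sqrt\kappa\,a$ on $b$-steps. The matrices in (4) are thus

$$P_a=I-\frac{ab^T}{a^Tb},\qquad P_b=I-\frac{ba^T}{a^Tb}.$$

The product $P_bP_a$ has rank one and trace

$$\frac{\|a\|^2\|b\|^2}{(a^Tb)^2}=\frac{(1+\kappa)^2}{4\kappa}=K.$$

So the product along the staircase has spectral radius $K^T>(K')^{n/2}$. Replace each $f_l''$ by a smooth function with values in $[1,\kappa]$ that is close to it in $L^1$, keeping $f_l(0)=f_l'(0)=0$. By continuity, the spectral radius stays above $(K')^{n/2}$.

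*Step 2: Lifting to a blind loop.* Let

$$J(w)=F(w^1,w^2)+\frac12\sum_{l\ge3}(w^l)^2,$$

so that $I\preceq\nabla^2J\preceq\kappa I$. For a large number $h_0$, define

$$h_{j+1}=h_j-\frac{\nabla F(q_j)^T(q_{j+1}-q_j)}{h_j},\qquad0\le j<2T.$$

Put $u_{j+1}=(q_j,h_j,0,\dots,0)$ for $0\le j\le2T$, and $u_0=u_{n-1}=u_n=0$. The staircase steps are now tangential, and the other steps are radial. This is a blind loop.

As $h_0\to\infty$, each $h_{j+1}-h_j$ tends to zero. The staircase factors in (9) therefore tend to their planar versions, extended by the identity. The factors for leaving and reaching the origin both tend to $I-e_3e_3^T$. The limit of $\Pi$ acts on the first two coordinates as the planar product. Fix $h_0$ so large that the spectral radius $\varrho$ of $\Pi$ satisfies $\varrho^2>(K')^n$.

*Step 3: Proof of (a).* Choose any plan for this loop and use it for both signs. Replace $J$ by $r^2J(\cdot/r)$. This multiplies the loop, the plan, and the perturbations by $r$, and leaves the Hessian bounds and the BFGS matrices unchanged. In particular, $\mathcal A$ and $\mathcal B$ are proportional to $r$.

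Apply Lemma 2 with $\eta=2/\sigma$ and $\epsilon=\eta\mathcal B>0$. For small $r$,

$$\epsilon\le\frac14,\qquad3\mathcal A+\frac1\eta\le\sigma,\qquad(1-2\epsilon)\varrho^{2p}>(K')^{np}.$$

The pair is admissible. Since $\|\Pi^{m+1}\|\ge\varrho^{m+1}$, (18) gives (14).

*Step 4: Proof of (b).* For $r=1$, the proof of Lemma 2 provides a deterministic list of perturbations that leads to $\|w_{1,mn+3}\|\ge c\varrho^{2m}-C$. It consists of $m$ cycles and two further steps, the last with a probe. The norms of these perturbations sum to at most $C(m+1)$.

Rescale by $r=c_1/(m+1)$. Make each perturbation unbiased by its own exception, as in Lemma 2, with $\eta=2/\sigma$. For small $c_1$, independent of $m$, the noise is bounded by $\sigma$ and the probability of any exception is at most $\delta$. When no exception occurs,

$$\|w_{1,mn+3}\|\ge\frac{c_1}{m+1}\big(c\varrho^{2m}-C\big).$$

This exceeds $(K')^{mn+3}$ for large $m$. ■

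## APPENDIX E
## REALIZATION BY INDEPENDENT SAMPLING

On the uniform network, the next iterates depend on the current ones only through $x_i$. The idle last step $u_{n-1}\to u_n$ of each cycle in Appendix B can therefore be dropped.

Here $t_j=\vartheta^{j-1}$, where $\vartheta=1-\mu\{1+(N-1)h\}/N\in(0,1)$. Also, $\gamma_+$ is not a positive multiple of $\gamma_-$ for small $r$. So the origin and the points $u_j^\pm$, $1\le j\le n-2$, are all distinct. Call this finite set $\mathcal S$. While the plan is followed, the law of each agent's noise depends only on the current point of $\mathcal S$.

For each SGD agent, let $(\Xi_u)_{u\in\mathcal S}$ be independent draws from these laws. Fix a smooth function $\chi$ that is supported in the unit ball and equals one near the origin. Define the random loss

$$J(w)+\sum_{u\in\mathcal S}\chi\!\left(\frac{w-u}{t}\right)\Xi_u^T(w-u),$$

with $t>0$ so small that the supports are disjoint. There are finitely many such losses, and their mean is $J$.

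At $u\in\mathcal S$, the gradient noise is $\Xi_u$. At any other point it is zero or a linear image of a single $\Xi_u$, with norm at most $C_\chi\|\Xi_u\|$. The constant $C_\chi\ge1$ depends only on $\chi$. Running Appendix B with $\sigma/C_\chi$ in place of $\sigma$ therefore gives a $\sigma$-small noise.

The estimate (18) uses only trajectories that follow the plan up to the probe. It thus holds with cycle length $n-1$, and (11) follows. ■
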